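# A Short Proof of the Support Approximation Theorem for Polynomial Itemsets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jaroszewicz and Korzeń showed that the support of a sufficiently differentiable function on $[-1,1]^r$ can be approximated from the supports of a finite downward closed collection of polynomial itemsets, with an error bounded by a sum over the extended border of the collection. This note proves their theorem, with the same hypotheses and constants, using the product rule and the fundamental theorem of calculus. The center of the Taylor polynomial is moved from the data point to the origin, one coordinate at a time. The terms that survive differentiation along this path are exactly those of the extended border. No induction is needed, and no form of Taylor's theorem is assumed.

## 1 Introduction and notation

Polynomial itemsets [4] carry frequent itemset mining over to numerical data. The main result of [5], Theorem 3.2 there, approximates the support of a function by supports of such itemsets and bounds the error. Its proof is an induction on the number of variables. The closest other work is the generalised Taylor formula of Hairer [3, Proposition A.1], which gives the same bound for smooth functions and is proved by induction on the set of exponents. A variant obtained by the same induction appears in [1, Appendix C].

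We replace these inductions by a single computation. Its starting point is the classical device of differentiating a Taylor polynomial with respect to its center, found for one variable in textbooks such as [2] and also standard for truncation by total degree. We observe that the cancellation behind this device needs only downward closedness, and that a path parallel to the axes then selects the extended border. The remainder formula we reach is Hairer's, so the contribution is the proof. Section 4 compares the arguments.

Throughout, $D$ is a finite dataset whose attributes are linearly ordered and take values in $[-1,1]$. We fix a set of attributes $I=\{X_{i_1},\dots,X_{i_r}\}$, listed in that order, and write $t[I]\in[-1,1]^r$ for their values in a transaction $t\in D$.

Multi-indices $\boldsymbol\alpha,\boldsymbol\beta$ are vectors of $r$ nonnegative integers, and $\mathbf e_j$ is the $j$-th unit vector. With the convention $0^0=1$, we put

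$$
|\boldsymbol\alpha|=\sum_j\alpha_j,\qquad
\boldsymbol\alpha!=\prod_j\alpha_j!,\qquad
\mathbf x^{\boldsymbol\alpha}=\prod_j x_j^{\alpha_j},\qquad
D^{\boldsymbol\alpha}=\partial_1^{\alpha_1}\cdots\partial_r^{\alpha_r}.
$$

For $\boldsymbol\beta\neq\mathbf 0$, the position of the last nonzero entry of $\boldsymbol\beta$ is denoted $j_{\boldsymbol\beta}$.

## 2 Supports, polynomial itemsets, extended border

This section recalls the notions from [5] needed to state the theorem.

**Definition 2.1.** The *support* and the *absolute support* of a function $f$ on $[-1,1]^r$ are

$$
\operatorname{supp}_D(f)=\sum_{t\in D}f(t[I]),\qquad
\operatorname{supp}_D(|f|)=\sum_{t\in D}|f(t[I])|. \qquad\square
$$

A *polynomial itemset* is a monomial in the attributes, such as $I^{\boldsymbol\alpha}=X_{i_1}^{\alpha_1}\cdots X_{i_r}^{\alpha_r}$. It is *frequent* if its absolute support is at least a given threshold, the *minimum absolute support*. A collection $\mathcal F$ of polynomial itemsets is *downward closed* if it contains every monomial dividing one of its members.

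The members of $\mathcal F$ that involve only attributes of $I$ form the collection $\mathcal F\cap I$. We identify them with their exponents and write

$$
\mathcal A=\{\boldsymbol\alpha: I^{\boldsymbol\alpha}\in\mathcal F\},\qquad
\mathcal A+\mathbf e_j=\{\boldsymbol\alpha+\mathbf e_j:\boldsymbol\alpha\in\mathcal A\}.
$$

An itemset is *extended* by multiplying it by an attribute of $I$ that does not precede any attribute occurring in it with a positive exponent. The extended border $\mathcal B_I^{\mathrm{ext}}(\mathcal F\cap I)$ of [5] consists of the extensions of members of $\mathcal F\cap I$ that lie outside $\mathcal F\cap I$. Grouping them by the attribute used gives the following form of the definition.

**Definition 2.2.** The *extended border* of $\mathcal A$ is $\mathcal B=\mathcal B_1\cup\dots\cup\mathcal B_r$, where

$$
\mathcal B_j=\{\boldsymbol\beta\in(\mathcal A+\mathbf e_j)\setminus\mathcal A:\ \beta_{j+1}=\dots=\beta_r=0\}. \qquad\square
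$$

Every $\boldsymbol\beta\in\mathcal B_j$ has $j_{\boldsymbol\beta}=j$, so the union is disjoint.

## 3 Approximating supports by moving the center of the expansion

We can now state the theorem of Jaroszewicz and Korzeń.

**Theorem 3.1** ([5, Theorem 3.2]). *Let $\mathcal F$ be a finite, nonempty, downward closed collection of polynomial itemsets of maximum degree $n$, and let $\mathcal A$ and $\mathcal B$ be as above. Suppose that $f$ has continuous partial derivatives of order up to $n+1$ on $[-1,1]^r$. Then*

$$
\operatorname{supp}_D(f)=\sum_{\boldsymbol\alpha\in\mathcal A}\frac{D^{\boldsymbol\alpha}f(\mathbf 0)}{\boldsymbol\alpha!}\operatorname{supp}_D(I^{\boldsymbol\alpha})+R,
$$

*where*

$$
|R|\le\sum_{\boldsymbol\beta\in\mathcal B}\frac{M^{\boldsymbol\beta}}{\boldsymbol\beta!}\operatorname{supp}_D(|I^{\boldsymbol\beta}|),
\qquad
M^{\boldsymbol\beta}=\max_{\{0\}^{j_{\boldsymbol\beta}-1}\times[-1,1]^{r-j_{\boldsymbol\beta}+1}}|D^{\boldsymbol\beta}f|.
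\tag{3.1}
$$

*Let $M$ bound the absolute values of all partial derivatives of $f$ of order up to $n+1$ on $[-1,1]^r$. If $\mathcal F$ is the collection of frequent itemsets for minimum absolute support $\varepsilon$, or more generally if $\operatorname{supp}_D(|I^{\boldsymbol\beta}|)\le\varepsilon$ for all $\boldsymbol\beta\in\mathcal B$, then*

$$
\sum_{\boldsymbol\beta\in\mathcal B}\frac{M^{\boldsymbol\beta}}{\boldsymbol\beta!}\operatorname{supp}_D(|I^{\boldsymbol\beta}|)
\le M\varepsilon\sum_{\boldsymbol\beta\in\mathcal B}\frac1{\boldsymbol\beta!}.
\tag{3.2}
$$

The complete proof is in the Appendix. The condition preceding (3.2) spells out what it means in [5] for $\varepsilon$ to be the minimum absolute support. The bound (3.1) does not use it.

To show how the proof works, we run it on the collection from [5, Example 3.3].

**Example 3.2.** Take $I=\{X,Y\}$ and the collection $\{1,X,X^2,Y,XY\}$. Fix a data point $(x,y)$, let $(u,v)$ be a variable center, and put $a=x-u$, $b=y-v$. The Taylor polynomial with center $(u,v)$, evaluated at the data point, is

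$$
T(u,v)=f+af_X+\tfrac{a^2}{2}f_{XX}+bf_Y+abf_{XY},
$$

where $f$ and its derivatives are taken at $(u,v)$. The approximation error is $T(x,y)-T(0,0)$. After cancellation, the derivatives of $T$ are

$$
\partial_uT=\tfrac{a^2}{2}f_{XXX}+abf_{XXY},\qquad
\partial_vT=\tfrac{a^2}{2}f_{XXY}+bf_{YY}+abf_{XYY}.
$$

Move the center from $(x,y)$ to $(0,y)$, and then to $(0,0)$. On the first segment $b=0$, so the second term of $\partial_uT$ disappears. On the second segment $a=x$. Integrating the four remaining terms bounds the error by

$$
M^{(3,0)}\frac{|x|^3}{6}+M^{(2,1)}\frac{x^2|y|}{2}+M^{(0,2)}\frac{y^2}{2}+M^{(1,2)}\frac{|x|y^2}{2}.
$$

This is the required sum over the extended border $\{X^3,X^2Y,Y^2,XY^2\}$. ∎

## 4 Discussion

The earlier proofs build the expansion in stages and keep track of a changing remainder. In [5] the statement is strengthened to cover partial expansions, and Taylor's theorem in one variable is applied to every term at every stage. Two further arguments then match the new terms with the collection and the new remainders with its border.

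The proof in [3] is shorter. It orders the coordinates in the opposite way, introduces integral kernels for the remainders, and adds one multi-index at a time. Each step inserts a first-order expansion into one remainder, evaluates the resulting compositions of kernels, and identifies the border of the enlarged set.

The proof given here has no intermediate expansions, no kernels to compose and no border to update. The remainder formula comes out of the computation and need not be guessed beforehand. Each feature of the theorem has one source:

- Downward closedness gives the cancellation in the product rule.
- The coordinates that have not yet moved force the condition $\beta_{j+1}=\dots=\beta_r=0$ in the extended border.
- The coordinates that have already reached zero give the face of the cube in $M^{\boldsymbol\beta}$.

We have not found this argument for general downward closed collections in the literature.

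## A Proof of Theorem 3.1

We first compute the error at a single point.

**Lemma A.1.** *Let $\mathcal A$ and $f$ be as in Theorem 3.1. Fix $\mathbf x\in[-1,1]^r$ and put $\mathbf y_j(s)=(0,\dots,0,sx_j,x_{j+1},\dots,x_r)$ for $0\le s\le1$. Then*

$$
f(\mathbf x)-\sum_{\boldsymbol\alpha\in\mathcal A}\frac{D^{\boldsymbol\alpha}f(\mathbf 0)}{\boldsymbol\alpha!}\mathbf x^{\boldsymbol\alpha}
=\sum_{j=1}^r\sum_{\boldsymbol\beta\in\mathcal B_j}\frac{\mathbf x^{\boldsymbol\beta}}{\boldsymbol\beta!}\int_0^1\beta_j(1-s)^{\beta_j-1}D^{\boldsymbol\beta}f(\mathbf y_j(s))\,ds.
\tag{A.1}
$$

*Proof.* The function

$$
T(\mathbf y)=\sum_{\boldsymbol\alpha\in\mathcal A}D^{\boldsymbol\alpha}f(\mathbf y)\frac{(\mathbf x-\mathbf y)^{\boldsymbol\alpha}}{\boldsymbol\alpha!}
$$

is continuously differentiable on $[-1,1]^r$. Since $\mathbf 0\in\mathcal A$, the left side of (A.1) is $T(\mathbf x)-T(\mathbf 0)$. The product rule gives

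$$
\partial_jT(\mathbf y)=\Bigg(\sum_{\boldsymbol\beta\in\mathcal A+\mathbf e_j}-\sum_{\boldsymbol\beta\in\mathcal A,\ \beta_j\ge1}\Bigg)
D^{\boldsymbol\beta}f(\mathbf y)\frac{(\mathbf x-\mathbf y)^{\boldsymbol\beta-\mathbf e_j}}{(\boldsymbol\beta-\mathbf e_j)!}.
$$

Since $\mathcal A$ is downward closed, every index of the second sum occurs in the first. What remains is the sum over $(\mathcal A+\mathbf e_j)\setminus\mathcal A$. At $\mathbf y=\mathbf y_j(s)$ we have

$$
\mathbf x-\mathbf y=(x_1,\dots,x_{j-1},(1-s)x_j,0,\dots,0),
$$

so a remaining term vanishes unless $\beta_{j+1}=\dots=\beta_r=0$, that is, unless $\boldsymbol\beta\in\mathcal B_j$. Hence

$$
\frac{d}{ds}T(\mathbf y_j(s))=x_j\,\partial_jT(\mathbf y_j(s))
=\sum_{\boldsymbol\beta\in\mathcal B_j}\frac{\mathbf x^{\boldsymbol\beta}}{\boldsymbol\beta!}\,\beta_j(1-s)^{\beta_j-1}D^{\boldsymbol\beta}f(\mathbf y_j(s)).
$$

Integrate over $[0,1]$ and sum over $j$. The left sides add up to $T(\mathbf x)-T(\mathbf 0)$, because $\mathbf y_1(1)=\mathbf x$, $\mathbf y_j(0)=\mathbf y_{j+1}(1)$ for $j<r$, and $\mathbf y_r(0)=\mathbf 0$. ∎

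*Proof (of Theorem 3.1).* For $\boldsymbol\beta\in\mathcal B_j$, the weight $\beta_j(1-s)^{\beta_j-1}$ is nonnegative with integral $1$, and $\mathbf y_j(s)$ lies in the face that defines $M^{\boldsymbol\beta}$. So the integral in (A.1) has absolute value at most $M^{\boldsymbol\beta}$. Putting $\mathbf x=t[I]$ and summing over $t\in D$ gives (3.1).

Every $\boldsymbol\beta\in\mathcal B$ has $|\boldsymbol\beta|\le n+1$, so $M^{\boldsymbol\beta}\le M$. Also $I^{\boldsymbol\beta}\notin\mathcal F$, so $\operatorname{supp}_D(|I^{\boldsymbol\beta}|)<\varepsilon$ when $\mathcal F$ is the collection of frequent itemsets. Thus (3.2) holds under either of the stated conditions. ∎
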